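# Maximum entropy matrices with operator entries

Claude

*Autonomous unpublished manuscript*

**Abstract**

If a system of linear conditions on a complex matrix has a positive definite solution, then it has one of exponential form, which maximizes the von Neumann entropy. If the entries of a positive definite matrix are kept on the diagonal and on the edges of a graph $G$, then there is a positive definite completion whose inverse vanishes elsewhere, which maximizes the determinant. We determine when these statements hold for positive invertible matrices with entries in a unital $C^*$-algebra $\mathcal A$. The first holds for all systems with scalar coefficients if and only if $\mathcal A$ is of type I. The second holds if and only if $\mathcal A$ is of type I or $G$ is obtained by clique sums from complete graphs and from 4-cycles and 4-wheels whose vertices are replaced by cliques. The same graphs govern ordinary complex matrices with $d\times d$ blocks and spectrum in $[\delta,1]$. For them, the least eigenvalue of either completion has a positive lower bound independent of $d$. For every other graph, including the pentagon, there are $\delta,\alpha>0$ for which it can be as small as $d^{-\alpha}$ for the determinant, and $\exp(-d^\alpha)$ for the entropy.

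*Key words:* positive definite completions, maximum entropy, type I algebras, amenability

*AMS subject classifications:* Primary 47A20, 15A83; Secondary 46L05, 05C50

## Introduction

Let $\mathcal A$ be a unital complex $C^*$-algebra, and let $A_1,\dots,A_n$ be linearly independent selfadjoint elements of the algebra $M_l$ of complex $l\times l$ matrices. We study the positive matrices $X\in M_l(\mathcal A)=M_l\otimes\mathcal A$ such that

$$(\operatorname{tr}\otimes\operatorname{id})\big((A_i\otimes 1)X\big)=\beta_i\qquad(i=1,\dots,n),\tag{1}$$

where the selfadjoint elements $\beta_i\in\mathcal A$ are given. Throughout, *positive*, written $X>0$, means nonnegative and invertible. Let $L$ be the complex span of the $A_i$. A positive solution $X_0$ is called *exponential*, respectively *central*, if

$$X_0=e^{\sum_i A_i\otimes x_i-I},\qquad\text{respectively}\qquad X_0^{-1}=\sum_i A_i\otimes x_i,$$

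for some selfadjoint $x_i\in\mathcal A$. Central solutions are considered only when $L$ contains a positive matrix. We ask whether a system with a positive solution must have these distinguished ones. The answers are Theorems 1–3; see also Proposition 4 and Remarks 13.

For $\mathcal A=\mathbb C$ both solutions exist and are unique. Ambrozie [2] obtains the exponential one by minimizing a convex function of $x_1,\dots,x_n$, and shows that it maximizes $-\operatorname{tr}(X\ln X)$; for density matrices see also [25]. The central one maximizes $\ln\det X$, see [4, 19]. One conclusion of [2] is that the entropy can take the place of the determinant in the search for positive solutions. These results also cover $\mathcal A=M_d$, since (1) is then a scalar system of size $ld$. They give no estimate that is uniform in $d$.

The best known case of (1) is the completion problem [8, 11, 13]. Let $G$ be a graph on $\{1,\dots,l\}$. A matrix has *pattern* $G$ if its $(i,j)$ entry vanishes whenever $i\ne j$ are nonadjacent. Take for $L$ the space of scalar matrices with pattern $G$. A *completion* of a positive $X\in M_l(\mathcal A)$ is a positive $X_0\in M_l(\mathcal A)$ that agrees with $X$ on the diagonal and on the edges of $G$. It is central if $X_0^{-1}$ has pattern $G$, and exponential if $\ln X_0$ has pattern $G$.

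For band patterns, and more generally for chordal graphs, the central completion is given by formulas that make sense for operator entries. This is the basis of the band method and its extensions [5, 12, 15]. A version for kernels on domains of chordal type is developed in [24]. For other graphs, the existence of *some* positive completion has been studied for operators as well [21]. The central completion, however, is obtained by maximizing a determinant, which is not available for operators. We know of no earlier result that decides its existence for all operator data on a nonchordal graph.

It turns out that the dividing line is set by amenability. The two missing edges of a 4-cycle correspond to two reflections, and two reflections generate an amenable group. The missing edges of $K_{2,3}$ correspond in the same way to $\mathbb Z_2*\mathbb Z_3$, which is not amenable. This one group supplies counterexamples for every graph outside the class described in the abstract. That class has appeared before for a different reason: it consists of the graphs of complex sparsity order at most two, in the sense of [1], which were described by Laurent [17]; see also [14].

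## Main results

We call a graph a *wheel* if its vertices can be partitioned into sets $W_0,\dots,W_4$, of which only $W_0$ may be empty, so that the nonadjacent pairs are exactly those between $W_1$ and $W_3$ and those between $W_2$ and $W_4$.

A graph $G$ is the *clique sum* of $G'$ and $G''$ if its vertices are partitioned into $J',S,J''$, where $S$ is a possibly empty clique, no edge joins the nonempty sets $J'$ and $J''$, and $G',G''$ are induced on $J'\cup S$ and $S\cup J''$. Let $\mathcal W$ be the class of graphs obtained from complete graphs and wheels by repeated clique sums. It contains all chordal graphs and the 4-cycle. It contains neither $K_{2,3}$ nor any cycle of length at least five.

**1 Theorem** *Let $G$ be a graph on $l$ vertices and $\mathcal A$ a unital $C^*$-algebra. Every positive $X\in M_l(\mathcal A)$ has a central completion if and only if $\mathcal A$ is of type I or $G\in\mathcal W$. In both cases the central completion is unique.*

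**2 Theorem** (a) *Let $\mathcal A$ be of type I, and suppose that (1) has a positive solution. Then it has exactly one exponential solution. If $L$ contains a positive matrix, it also has exactly one central solution.*

(b) *Suppose that $\mathcal A$ is not of type I and $G\notin\mathcal W$. Then some positive matrix in $M_l(\mathcal A)$ has no exponential completion, and some positive matrix in $M_l(\mathcal A)$ has no central completion.*

Thus the existence of the solutions found in [2] characterizes the algebras of type I, and the pentagon alone suffices as a test. The next theorem concerns ordinary matrices.

**3 Theorem** (a) *Let $G\in\mathcal W$ be assembled from $\nu$ complete graphs and wheels. Let $X\in M_l(M_d)$ satisfy $\delta\le X\le 1$, where $\delta>0$. Then the completion of maximum determinant is $\ge\delta^2/(5\nu)$, and the completion of maximum entropy is $\ge\exp(-5\nu l/\delta^2)$.*

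(b) *Let $G\notin\mathcal W$. There are $\delta,\alpha>0$ such that, for every large $d$, the set $\{X\in M_l(M_d):\delta\le X\le1\}$ contains a matrix whose completion of maximum determinant has an eigenvalue $\le d^{-\alpha}$, and a matrix whose completion of maximum entropy has an eigenvalue $\le\exp(-d^\alpha)$.*

The two functionals differ with regard to uniqueness, already for tridiagonal $3\times3$ matrices.

**4 Proposition** *Let $\mathcal A=B(\ell^2)$. Every positive matrix in $M_l(\mathcal A)$ has at most one exponential completion if and only if $G$ is a disjoint union of complete graphs.*

We first fix notation that treats both kinds of solutions together. Let $E$ be the orthogonal projection of $M_l$ onto $L$ for the trace inner product, and write $E$ also for $E\otimes\operatorname{id}$. Two matrices give the same left-hand sides in (1) exactly when they have the same image under $E$. Elements of $\mathcal A$ multiply matrices entrywise.

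In the exponential case put $g(H)=e^{H-I}$, and call every selfadjoint $H$ admissible. In the central case put $g(H)=-H^{-1}$, and call $H$ admissible if $-H>0$. Let $\mathcal U$ be the set of admissible elements of $L\otimes\mathcal A$. Given $X>0$, we have to solve

$$\Phi(H):=E(g(H))=E(X),\qquad H\in\mathcal U.\tag{2}$$

For admissible $H,H'$ we have

$$g(H)-g(H')=D_{H,H'}(H-H'),\qquad D_{H,H'}(Y)=\int_0^1a_sYb_s\,ds.\tag{3}$$

Here $a_s=g(H)^s$, $b_s=g(H')^{1-s}$ in the exponential case, and $a_s=g(H)$, $b_s=g(H')$ in the central case. The derivative of $g$ at $H$ is $D_{H,H}$. We write $S_2$ for the Hilbert–Schmidt class of a Hilbert space $\mathcal H$.

**5 Lemma** *Let $H,H'\in M_l(B(\mathcal H))$ be admissible. Then $D_{H,H'}$ is a positive operator on the Hilbert space $M_l(S_2)$. If $H-H'\in L\otimes S_2$ and $E(g(H))=E(g(H'))$, then $H=H'$.*

*Proof* Choose $c>0$ with $a_s,b_s\ge c$ for all $s$. Then $\operatorname{tr}(Y^*a_sYb_s)\ge c^2\|Y\|_2^2$. In the second assertion, $H-H'$ is orthogonal to $D_{H,H'}(H-H')$ by (3), so it is zero. ∎

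Recall that an algebra of type I, if nonzero, contains a nonzero commutative hereditary subalgebra [22, Section 6.1]. If the algebra is also prime, this subalgebra is $\mathbb Ce$ for a projection $e$. The left ideal generated by $e$ is then a Hilbert space, and left multiplication on it is a faithful irreducible representation whose range contains the compact operators.

The next lemma is an instance of Leptin's approach to symmetric Banach algebras [18]. We write $\widehat\otimes$ for the projective tensor product.

**6 Lemma** *Let $\mathcal C,\mathcal C'$ be unital $C^*$-algebras of type I, and let $t=t^*\in\mathcal C\widehat\otimes\mathcal C'$. If $(\pi\otimes\pi')(t)$ is injective for all irreducible representations $\pi,\pi'$, then $t$ is invertible in $\mathcal C\widehat\otimes\mathcal C'$.*

*Proof* Otherwise $t$, being selfadjoint, is not left invertible, so it lies in a maximal left ideal. The quotient by this ideal is an algebraically simple Banach module $M$ in which $t$ annihilates a nonzero vector.

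Let $J\subset\mathcal C$ and $J'\subset\mathcal C'$ be the kernels of the two commuting actions on $M$. If an ideal $J_1$ of $\mathcal C$ is not contained in $J$, then the span of $J_1M$ is a nonzero submodule and equals $M$. Hence $J$ is prime, and likewise $J'$. We may therefore regard $\mathcal C/J$ and $\mathcal C'/J'$ as algebras on Hilbert spaces $\mathcal H,\mathcal H'$ that contain the compact operators.

Choose rank one projections $e=x_0x_0^*$ and $e'=y_0y_0^*$ on these spaces. The span of $\mathcal CeM$ is $M$, so $e'eM=0$ would give $e'M=0$, which is false. Take $\xi=ee'\xi\ne0$ and define

$$\Theta:\mathcal H\widehat\otimes\mathcal H'\to M,\qquad\Theta(x\otimes y)=(xx_0^*)(yy_0^*)\xi.$$

This is a nonzero bounded module map, so it is onto. The space $\mathcal H\widehat\otimes\mathcal H'$ is the trace class, and it embeds in the Hilbert tensor product. If $0\ne\zeta\in\ker\Theta$, choose $x,y$ with $\langle\zeta,x\otimes y\rangle\ne0$. Applying $x_0x^*\otimes y_0y^*$ gives $x_0\otimes y_0\in\ker\Theta$, that is, $\xi=0$. Thus $\Theta$ is bijective, and $t$ annihilates a nonzero vector of $\mathcal H\otimes\mathcal H'$. This contradicts the hypothesis. ∎

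**7 Lemma** *If $\mathcal A$ is of type I, then $\Phi$ is an injective open map from $\mathcal U$ to the selfadjoint part of $L\otimes\mathcal A$.*

*Proof* Put $\mathcal C=M_l(\mathcal A)$, and let $\mathcal C\widehat\otimes\mathcal C^{\rm op}$ act on $\mathcal C$ by $(a\otimes b)Y=aYb$. The map $E$ is the action of a selfadjoint projection $\epsilon\in M_l\otimes M_l^{\rm op}$. For $H,H'\in\mathcal U$ set

$$t=\epsilon\Big(\int_0^1a_s\otimes b_s\,ds\Big)\epsilon+1-\epsilon.$$

If $a_s,b_s\ge c>0$, then every $(\pi\otimes\pi')(t)$ is $\ge\min(c^2,1)$. By Lemma 6, $t$ is invertible, so $ED_{H,H'}$ is invertible on $L\otimes\mathcal A$. Injectivity follows from (3). Openness follows by taking $H'=H$ and using the inverse function theorem. ∎

*Proof of Theorem 2* (a) Uniqueness is contained in Lemma 7. Fix a positive solution $X$. Call a closed ideal $J$ *good* if the image of (2) can be solved over $\mathcal A/J$; the ideal $\mathcal A$ counts as good.

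Let $J$ be good, and let $J_0$ be a dense selfadjoint subspace of $J$. We claim that

$$\Phi(H)-E(X)\in L\otimes J_0\quad\text{for some }H\in\mathcal U.\tag{4}$$

Lift the solution over $\mathcal A/J$ to a selfadjoint $H\in L\otimes\mathcal A$. In the central case replace $H$ by $(1-h)H(1-h)-P\otimes h^2$, where $P\in L$ is positive and $h$ runs through an approximate unit of $J$. This is again a lift. For some $c>0$ it is $\le-c((1-h)^2+h^2)+o(1)$, so it is eventually admissible. We obtain (4) with $J$ in place of $J_0$, and the openness of $\Phi$ then gives (4).

Suppose that the zero ideal is not good. By (4), if the closure of the union of a chain of ideals is good, then some member of the chain is good. Zorn's lemma gives a maximal ideal among those that are not good. After passing to the quotient, we may assume that (2) has no solution and that every nonzero closed ideal is good.

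Then $\mathcal A$ is prime. Indeed, let $J_1,J_2$ be nonzero closed ideals with $J_1\cap J_2=0$. The solutions modulo $J_1$ and $J_2$ agree modulo $J_1+J_2$, by uniqueness. So they have a common selfadjoint lift in $L\otimes\mathcal A$. This lift solves (2), because $\mathcal A$ embeds in $\mathcal A/J_1\oplus\mathcal A/J_2$.

We may now assume that $\mathcal A\subset B(\mathcal H)$ contains the compact operators. By (4), there is $H\in\mathcal U$ such that $R=\Phi(H)-E(X)$ has finite rank. Put $X_1=g(H)$. Let $h$ run through an approximate unit of the compact operators that consists of finite rank operators and is quasicentral for $\mathcal A$ [3]. Set

$$X'=X_1+h(X-X_1)h+hRh-R.$$

Then $E(X')=E(X)$, and $X'-X_1$ has finite rank. The difference between $X'$ and $(1-h^2)^{1/2}X_1(1-h^2)^{1/2}+hXh$ tends to zero, so we can fix $h$ with $X'>0$. Write $X'=g(H+Y')$. Then $Y'\in M_l(S_2)$. In the central case $Y'$ has finite rank, and in the exponential case

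$$Y'=\int_0^\infty(X'+s)^{-1}(X'-X_1)(X_1+s)^{-1}ds.$$

We now use a relative form of the convex function of [2]. Let $\mathcal V$ be the open convex set of selfadjoint $Y\in M_l(S_2)$ for which $H+Y$ is admissible, and put

$$F(Y)=\int_0^1\operatorname{tr}\big(Y(g(H+sY)-X')\big)\,ds\qquad(Y\in\mathcal V).$$

By (3) and Lemma 5, the map $Y\mapsto g(H+Y)-X'$ is of class $C^1$ into $M_l(S_2)$, and its derivative is symmetric and positive. Hence this map is the gradient of $F$, and $F$ is convex. At $Y'$ the gradient vanishes and the Hessian is bounded below. By convexity, $F$ grows at least linearly outside a ball centered at $Y'$, so its sublevel sets are bounded.

They are also closed. This is clear in the exponential case. In the central case

$$F(Y)=\sum_k\big(-\ln(1-\lambda_k)-\lambda_k\big)+\operatorname{tr}\big(Y(X_1-X')\big),$$

where $\lambda_k<1$ are the eigenvalues of $X_1^{1/2}YX_1^{1/2}$. On a sublevel set these eigenvalues therefore stay away from $1$.

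By weak compactness, $F$ attains its minimum over $\mathcal V\cap(L\otimes S_2)$ at some $Y$. There $E(g(H+Y)-X')=0$. Since $S_2\subset\mathcal A$, the matrix $H+Y$ solves (2), a contradiction. ∎

We turn to the graphs in $\mathcal W$. The next estimate holds over any $\mathcal A$ and uses no trace.

**8 Lemma** *Let $G$ be assembled from $\nu$ complete graphs and wheels. Let $X_0$ be a completion of $X$, where $0<\delta\le X\le1$. If $K>0$ has pattern $G$ and $K^{1/2}X_0K^{1/2}\le\mu$, then $\|K\|\le5\nu\mu/\delta^2$.*

*Proof* If $G$ is complete, then $X_0=X$ and $\delta K\le\mu$. Let $G$ be a wheel, and let $\Pi_i$ be the coordinate projection associated with $W_i$. Then $X-X_0=Z_1+Z_2$, where

$$Z_i=\Pi_i(X-X_0)\Pi_{i+2}+\Pi_{i+2}(X-X_0)\Pi_i.$$

The diagonal blocks $\Pi_iX_0\Pi_i=\Pi_iX\Pi_i$ are contractions, so $\|Z_i\|\le2$. Put

$$Y_i=K^{1/2}Z_iK^{1/2}=N_i+N_i^*,\qquad N_i=K^{1/2}\Pi_iZ_i\Pi_{i+2}K^{1/2}.$$

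Since $\Pi_{i+2}K\Pi_i=0$, we have $N_i^2=0$. In a faithful representation, conjugation by the reflection in the closure of the range of $N_i$ takes $Y_i$ to $-Y_i$. So the spectrum of $Y_i$ is symmetric about zero. Moreover,

$$\delta K\le K^{1/2}XK^{1/2}\le\mu+Y_1+Y_2.\tag{5}$$

Assume that $m:=\|Y_1\|\ge\|Y_2\|$, and choose a state $\varphi$ with $\varphi(Y_1)=-m$. From $-Y_1\le2K$ and (5) we get

$$m\le2\varphi(K)\le\frac2\delta(\mu-m+m)=\frac{2\mu}\delta.$$

Using (5) again gives $\delta\|K\|\le\mu+2m\le5\mu/\delta$.

Finally, let $G$ be a clique sum, with vertex partition $J',S,J''$. Since $K_{J'J''}=0$, the Schur complement

$$\Sigma=K_{SS}-K_{SJ'}K_{J'J'}^{-1}K_{J'S}-K_{SJ''}K_{J''J''}^{-1}K_{J''S}$$

is positive. Let $K'$ be the principal submatrix of $K$ on $J'\cup S$, with its $S\times S$ block replaced by $K_{SJ'}K_{J'J'}^{-1}K_{J'S}+\Sigma/2$. Define $K''$ similarly. These matrices are positive and have patterns $G'$ and $G''$. After extension by zeros, $K=K'+K''$. Hence

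$$\|K'^{1/2}X_0K'^{1/2}\|=\|X_0^{1/2}K'X_0^{1/2}\|\le\|X_0^{1/2}KX_0^{1/2}\|\le\mu,$$

and the same holds for $K''$. Induction on $\nu$ finishes the proof. ∎

*Proof of Theorem 3* (a) For the central completion apply Lemma 8 with $K=X_0^{-1}$ and $\mu=1$. Every completion satisfies $X_0\le l$, since its diagonal entries are $\le1$. For the exponential completion, $K=\ln(2l)-\ln X_0$ is therefore positive. It has pattern $G$, commutes with $X_0$, and satisfies $KX_0\le2l/e\le l$. Apply Lemma 8 with $\mu=l$. ∎

**9 Proposition** *If $G\in\mathcal W$, then every positive $X\in M_l(\mathcal A)$ has exactly one central completion.*

*Proof* There is nothing to prove for a complete graph. Let $G$ be a wheel, and let $K,K'$ have pattern $G$, with $\kappa^{-1}\le K,K'\le\kappa$. We claim that

$$T(Z)=(\operatorname{id}-E)(KZK')$$

is invertible on $\ker E$, with $\|T^{-1}\|\le\kappa^4$.

Let $B_1,B_2$ be the compressions of $K$ to $W_1\cup W_3$ and $W_2\cup W_4$. Each is a diagonal $2\times2$ block matrix. Write the block of $K$ linking these two sets as $B_1^{1/2}CB_2^{1/2}$. Then $\begin{bmatrix}I&C\\C^*&I\end{bmatrix}\ge\kappa^{-2}$, so $\|C\|\le1-\kappa^{-2}$. Define $B_1',B_2',C'$ from $K'$ in the same way.

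An element $Z\in\ker E$ is a pair $(Z_1,Z_2)$ of off-diagonal $2\times2$ block matrices. Let $\omega$ be the contractive map that takes the off-diagonal part, and put $\tilde Z_i=B_i^{1/2}Z_iB_i'^{1/2}$. Then

$$B_1^{-1/2}T(Z)_1B_1'^{-1/2}=\tilde Z_1+\omega(C\tilde Z_2C'^*),\qquad B_2^{-1/2}T(Z)_2B_2'^{-1/2}=\tilde Z_2+\omega(C^*\tilde Z_1C').$$

The Neumann series proves the claim.

If $K^{-1}$ and $K'^{-1}$ are central completions of $X$, then $Z=K^{-1}-K'^{-1}$ lies in $\ker E$, and $KZK'=K'-K$ has pattern $G$. So $Z=0$.

For existence, scale $X$ so that $\delta\le X\le1$, and put $X_t=(1-t)I+tX$ for $0\le t\le 1$. Consider the equation

$$(\operatorname{id}-E)\big((X_t+Z)^{-1}\big)=0,\qquad Z=Z^*\in\ker E,\quad X_t+Z>0.$$

It holds at $t=0$ with $Z=0$. At any solution, Lemma 8 gives $\delta^2/5\le X_t+Z\le l$. By the claim, the derivative in $Z$ has a uniformly bounded inverse there. The first and second derivatives are uniformly bounded on a neighbourhood of fixed size. The implicit function theorem therefore continues a solution over an interval of $t$ of fixed length, and we reach $t=1$ in finitely many steps.

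Now let $G$ be a clique sum of $G'$ and $G''$, for which the assertion holds. Let $X',X''$ be the central completions of the two principal submatrices of $X$. Join them into a matrix $X_0$ by setting

$$(X_0)_{J'J''}=X'_{J'S}X_{SS}^{-1}X''_{SJ''}.$$

As in the chordal case [15], this is the only choice for which the Schur complement of $X_{SS}$ is block diagonal. Equivalently, it is the only choice for which $X_0>0$ and $(X_0^{-1})_{J'J''}=0$. With extension by zeros, $X_0^{-1}=X'^{-1}+X''^{-1}-X_{SS}^{-1}$, so $X_0$ is central.

Conversely, let $K^{-1}$ be any central completion. The inverse of its submatrix on $J'\cup S$ is the Schur complement of $K_{J''J''}$ in $K$. This differs from the corresponding submatrix of $K$ only on $S\times S$, so it has pattern $G'$. The submatrix is therefore $X'$. Similarly the other one is $X''$, and $K^{-1}=X_0$. ∎

The negative results start from a list of obstructions. The following lemma is essentially the decomposition theorem of [17]; we include a short proof. We write $K_m,P_m,C_m$ for the complete graph, the path and the cycle on $m$ vertices, and $+$ for disjoint union.

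**10 Lemma** *If $G\notin\mathcal W$, then $G$ has an induced subgraph that is either $C_m$ with $m\ge5$, or the complement of one of*

$$K_2+K_2+K_2,\qquad K_2+K_3,\qquad K_2+P_4,\qquad P_6,\qquad C_6.$$

*Proof* Let $G$ be a counterexample with the fewest vertices. It is not complete, and it has no separating clique, not even the empty one. By Dirac's theorem [9] it is not chordal, so it contains an induced 4-cycle. Let $W$ be a maximal induced wheel.

Consider the common neighbours of two nonadjacent vertices. On any set of them, the complement of $G$ has no induced $K_2+K_2$, $K_3$ or $P_4$. It therefore consists of isolated vertices and at most one complete bipartite graph.

We claim that the neighbours in $W$ of a vertex $x\notin W$ form a clique. Otherwise we may assume that $x$ is adjacent to $a_1\in W_1$ and $a_3\in W_3$. Fix $a_2\in W_2$ and $a_4\in W_4$. Apply the preceding observation to $W_0\cup W_2\cup W_4\cup\{x\}$. It shows that $x$ is adjacent to all of $W_0$, and that, up to symmetry, there are two cases.

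In the first case $x$ is adjacent to all of $W_2\cup W_4$. The same observation for the pair $a_2,a_4$ shows that $x$ is adjacent to all of $W_1\cup W_3$. Then $x$ can be added to $W_0$, contrary to maximality.

In the second case $x$ is adjacent to all of $W_2$ and to no vertex of $W_4$. Since $x$ cannot be added to $W_2$, we may assume that it is not adjacent to some $a_1'\in W_1$. Then $a_1,a_3,a_1',x,a_4,a_2$ induce $P_6$ in the complement. This proves the claim.

Since $G\ne W$ and $G$ has no separating clique, some component of $G-W$ has two nonadjacent neighbours in $W$. Among all paths in $G-W$ whose ends are adjacent, respectively, to two distinct nonadjacent vertices of $W$, choose a shortest one, $x_1,\dots,x_k$. By the claim, $k\ge2$. We may assume that $a_1,x_1,\dots,x_k,a_3$ is an induced path, with $a_1\in W_1$ and $a_3\in W_3$.

Take $a_2\in W_2$ and $a_4\in W_4$. Each has a neighbour among the $x_i$, since there is no induced cycle of length $k+3$. By the minimality of $k$, after exchanging $a_2$ and $a_4$ if necessary, these neighbours are only $x_1$ for $a_2$ and only $x_k$ for $a_4$. Then $a_2,x_1,\dots,x_k,a_3$ is an induced cycle, so $k=2$. Now $a_1,a_3,x_1,a_4,a_2,x_2$ induce $C_6$ in the complement, a contradiction. ∎

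Let $\Gamma=\langle u,v\mid u^2=v^3=1\rangle$ act on $\ell^2(\Gamma)$ by left translations. Let $\mathcal R$ be the $C^*$-algebra generated by the group algebra $\mathbb C\Gamma$ and the multiplication operators $\ell^\infty(\Gamma)$.

**11 Lemma** *If $G\notin\mathcal W$, there are an $r\times l$ matrix $V$ over $\mathbb C\Gamma$, with $r\ge1$, and a selfadjoint $Z\in M_l(\mathcal R)$, such that $V^*V$ has pattern $G$, $E(Z)=0$, and $VZV^*>0$.*

*Proof* We shall choose the columns $V_i$ so that $V_i^*V_j=0$ for nonadjacent $i\ne j$, and so that no nonzero positive functional $\varphi$ on $M_r(\mathcal R)$ satisfies

$$\varphi(V_izV_j^*)=0\qquad(z\in\mathcal R,\ i\ne j\text{ nonadjacent}).\tag{6}$$

By the Hahn–Banach theorem, the real space $\{VZV^*:Z=Z^*,\ E(Z)=0\}$ then meets the open cone of positive elements. It suffices to treat the graphs of Lemma 10, since the remaining columns can be taken to be zero.

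The centralizer $\{y:\psi(yz)=\psi(zy)\text{ for all }z\}$ of a positive functional $\psi$ on $\mathcal R$ is a unital algebra. If it contains $u$ and $v$, then $\psi$ is translation invariant on $\ell^\infty(\Gamma)$. Since $\Gamma$ is not amenable, this forces $\psi=0$. Let $p_1,p_2$ be the spectral projections of $u$, and $q_1,q_2,q_3$ those of $v$.

(i) For the first three complements take $r=1$, and label the vertices as follows.

- For $K_2+K_2+K_2$ use the pairs $(p_1,p_2)$, $(q_1,1-q_1)$, $(q_2,1-q_2)$.
- For $K_2+K_3$ use $(p_1,p_2)$ and $(q_1,q_2,q_3)$.
- For $K_2+P_4$ use $(p_1,p_2)$ and, along the path, $(q_1,q_2,q_3,q_1)$.

In each case (6) gives $\varphi(pz(1-p))=\varphi((1-p)zp)=0$ for $p=p_1,q_1,q_2$. These projections thus lie in the centralizer. They generate $u$ and $v$, so $\varphi=0$.

For the other graphs put $a=p_1+2p_2$ and $b=q_1+2q_2+3q_3$. These are positive and invertible in $\mathbb C\Gamma$. We use the following fact:

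$$\psi\ge0,\ \text{ with }\ z\mapsto\psi(aza^{-1})\ \text{ and }\ z\mapsto\psi(bzb^{-1})\ \text{ hermitian}\quad\Longrightarrow\quad\psi=0.\tag{7}$$

Indeed, the first functional is hermitian exactly when $\psi(aza^{-1})=\psi(a^{-1}za)$ for all $z$. This says that $a^2$ lies in the centralizer. The same applies to $b^2$, and these two elements generate $u$ and $v$. The condition is unchanged if $a,b$ are replaced by their inverses. Below, $e_1,\dots,e_r$ are the standard columns, and $\varphi_{ij}(z)=\varphi(e_ize_j^*)$.

(ii) For $C_m$ take $r=m-2\ge3$, and number the vertices cyclically as $0,\dots,r+1$. Put $c_2=a$, $c_3=b$, and $c_t=1$ otherwise. With $e_0=e_{r+1}=0$, set

$$V_0=\sum_{t=1}^re_tc_t,\qquad V_t=e_{t-1}c_{t-1}^{-1}-e_tc_t^{-1}\quad(1\le t\le r+1).$$

Columns at nonadjacent vertices are orthogonal. For $1\le i<j\le r$, sum the equalities $\varphi(V_szV_t^*)=0$ over $1\le s\le i$ and $j+1\le t\le r+1$. The sums telescope and give $\varphi_{ij}=0$. The equalities $\varphi(V_tzV_0^*)=0$ for $2\le t\le r$ then give $\varphi_{tt}(z)=\varphi_{11}(c_tzc_t^{-1})$. By (7), $\varphi_{11}=0$, and so $\varphi=0$.

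(iii) The nonadjacent pairs of $C_5$ form a 5-cycle. For the complement of $P_6$, wrap the path once around this cycle and use the corresponding columns from (ii). The conditions (6) are then those for $C_5$.

(iv) For the complement of $C_6$ take $r=3$. Label the hexagon cyclically by $x_1,y_2,x_3,y_1,x_2,y_3$, where

$$x_1=e_1,\quad x_2=e_2,\quad x_3=e_3-e_1a-e_2b,\qquad y_1=e_1+e_3a,\quad y_2=e_2+e_3b,\quad y_3=e_3.$$

Then $y_j^*x_i=0$ for $i\ne j$. The pairs $(x_1,y_3)$, $(x_2,y_3)$, $(x_1,y_2)$ in (6) show that $\varphi_{ij}=0$ for $i\ne j$. The pairs $(x_3,y_1)$ and $(x_3,y_2)$ give $\varphi_{11}(z)=\varphi_{33}(a^{-1}za)$ and $\varphi_{22}(z)=\varphi_{33}(b^{-1}zb)$. By (7), $\varphi=0$. ∎

No finite matrices can have the properties in Lemma 11, since they would satisfy $\operatorname{tr}(VZV^*)=\operatorname{tr}(V^*VZ)=0$. To obtain finite examples, we multiply by a slowly decaying weight and truncate where it has become small. This combines the exponential weights of [7] with the idea behind Voiculescu's theorem that cones are quasidiagonal [23]. Put $f(t)=(1+t)^{-1}$ in the central case and $f(t)=e^{-t}$ in the exponential case.

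**12 Proposition** *Let $G\notin\mathcal W$. In either case there are $c,c'>0$, $\rho\in(0,1)$, an integer $R$, and matrices $X_N\in M_l(M_{d_N})$, $N\ge1$, such that:*

(i) *$d_N\le4^{N+R}$ and $c\le X_N\le2$;*

(ii) *the central, respectively exponential, completion of $X_N$ has an eigenvalue $\le f(c'\rho^{-2N})$;*

(iii) *the entries of $\bigoplus_NX_N$ generate an exact $C^*$-algebra.*

*Proof* Take $V,Z$ from Lemma 11. Then $VV^*>0$, and $Q=I-V^*(VV^*)^{-1}V$ is the projection onto $\ker V$. The compression of $Z$ to the range of $I-Q$ is positive. A Schur complement shows that $Q+\varepsilon Z>0$ for small $\varepsilon>0$. After scaling $Z$, we may assume that $\|Z\|\le1$ and $Q+Z\ge3c$, where $0<c<1$.

Let $|\gamma|$ be the word length in $u,v,v^{-1}$, and let $w_N$ be multiplication by $\rho^{|\gamma|-N}$. For $\eta\in\Gamma$ we have $\eta w_N=w_Nm_\eta\eta$, where

$$m_\eta(\gamma)=\rho^{|\eta^{-1}\gamma|-|\gamma|}.$$

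This function does not depend on $N$, and it tends uniformly to $1$ as $\rho\to1$. Hence $Vw_N=w_NV_\rho$, where $V_\rho$ is a matrix over $\mathcal R$ that does not depend on $N$ and tends to $V$ in norm. Fix $\rho<1$ so that $B:=V_\rho V_\rho^*>0$ and the projection $Q_\rho$ onto $\ker V_\rho$ satisfies $Q_\rho+Z\ge2c$.

The nonnegative matrix

$$\Omega_N=w_NV^*Vw_N=V_\rho^*w_N^2V_\rho$$

has pattern $G$ and vanishes on the range of $Q_\rho$. Since $f\ge0$ and $f(0)=1$,

$$f(\Omega_N)+Z\ge Q_\rho+Z\ge2c.$$

Let $\chi_N$ be the indicator of $\{|\gamma|\le N+R\}$, let $d_N$ be its rank, and put $\Omega_N'=\chi_N\Omega_N\chi_N$. Choose $s$ so that the entries of $V^*V$ involve only words of length $\le s$. Then

$$\|\Omega_N-\Omega_N'\|\le2\|(1-\chi_N)\Omega_N\|\le2\|V\|^2\rho^{2R-s}.$$

Fix $R$ so that this is $\le c$. For both choices of $f$ we have $\|f(\Omega)-f(\Omega')\|\le\|\Omega-\Omega'\|$ when $\Omega,\Omega'\ge0$, by (3). Therefore the matrix

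$$X_N=\chi_N\big(f(\Omega_N')+Z\big)\chi_N,$$

acting on the range of $\chi_N$, satisfies (i).

The restriction of $f(\Omega_N')$ to this range is a completion of $X_N$, because $E(Z)=0$. It is central, respectively exponential, because $\Omega_N'$ has pattern $G$. If $\xi\in\ell^2(\Gamma)$ is the unit mass at the identity, then

$$\|\Omega_N'\|\ge c'\rho^{-2N},\qquad c'=\max_i\|V_i\xi\|^2>0.$$

This proves (ii).

For (iii), consider the uniform Roe algebra of $\mathbb Z\times\Gamma$, which is generated by the translations and the bounded multiplication operators. This group is exact, since $\Gamma$ is virtually free, so the algebra is nuclear [6, Theorem 5.1.6]. Let $\mathcal E$ be its corner on $\ell^2(\mathbb N\times\Gamma)$. All $C^*$-subalgebras of $\mathcal E$ are exact. It contains $\bigoplus_N\chi_N$, and $\bigoplus_Nz$ for every $z\in\mathcal R$. It remains to show that $\bigoplus_Nf(\Omega_N')\in M_l(\mathcal E)$.

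Put $y_N=w_N(1+w_N^2)^{-1/2}$, so that $0\le y_N\le1$. Then

$$(I+\Omega_N)^{-1}=I-V_\rho^*y_N\big(I-y_N^2+y_NBy_N\big)^{-1}y_NV_\rho.$$

The matrices inverted on the right are bounded below uniformly in $N$. Hence $\bigoplus_N(I+\Omega_N)^{-1}\in M_l(\mathcal E)$.

The differences $\Delta_N=\Omega_N-\Omega_N'$ have norm $\le c<1$ and involve only translations of length $\le s$. So $\bigoplus_N\Delta_N\in M_l(\mathcal E)$. The same is then true of the direct sum of the matrices

$$(I+\Omega_N')^{-1}=\big(I-(I+\Omega_N)^{-1}\Delta_N\big)^{-1}(I+\Omega_N)^{-1}.$$

Finally, $e^{-\Omega_N'}$ is obtained from $(I+\Omega_N')^{-1}$ by applying the function $e^{1-1/t}$, which is continuous on $[0,1]$. ∎

*Proof of Theorem 3* (b) For large $d$ choose $N$ with $4^{N+R}\le d<4^{N+R+1}$. Enlarge $X_N/2$ by an identity summand to an element of $M_l(M_d)$. Both completions commute with positive scalar multiples and direct sums. Take $\delta=c/2$ and $\alpha=\ln(1/\rho)/\ln4$. Then $c'\rho^{-2N}\ge d^\alpha$ for large $d$, and Proposition 12 (ii) applies. ∎

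*Proof of Theorem 2* (b) Let $X=\bigoplus_NX_N$, and let $\mathcal D$ be the unital separable exact $C^*$-algebra generated by its entries. We use two known theorems.

- Every separable exact $C^*$-algebra is a quotient of a $C^*$-subalgebra of the CAR algebra (Kirchberg [16]).
- The CAR algebra is a quotient of a $C^*$-subalgebra of any $C^*$-algebra that is not of type I (Glimm and Sakai; see [22, Section 6.7]).

Together they give a $C^*$-subalgebra $\mathcal B\subset\mathcal A$ and a surjective $*$-homomorphism $\mathcal B\to\mathcal D$. After adjoining the unit if necessary, we have $1\in\mathcal B$. Lift $X$ to a positive $\tilde X\in M_l(\mathcal B)$. Suppose that $E(g(H))=E(\tilde X)$ for some admissible $H\in L\otimes\mathcal A$.

Fix $N$, and consider the representation $\mathcal B\to\mathcal D\to M_{d_N}$ on the $N$-th summand. By [10, 2.10.2], it is a subrepresentation of the restriction to $\mathcal B$ of a unital representation $\pi$ of $\mathcal A$. Let $p$ be the projection of rank $d_N$ onto the corresponding subspace, and put $U=1-2p$.

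Since $U$ commutes with $\pi(\tilde X)$, both $\pi(H)$ and $U\pi(H)U$ solve (2) for $\pi(\tilde X)$. Their difference has finite rank, so they coincide by Lemma 5. Thus $p$ reduces $\pi(g(H))$. The restriction of $\pi(g(H))$ is the central, respectively exponential, completion of $X_N$, which is unique. By Proposition 12 (ii), the spectrum of $g(H)$ contains a point $\le f(c'\rho^{-2N})$. This holds for every $N$, which contradicts $g(H)>0$. ∎

*Proof of Theorem 1* Combine Theorem 2 with Proposition 9. ∎

*Proof of Proposition 4* If $G$ is a disjoint union of complete graphs, an exponential completion is block diagonal, and so is determined by the data. Any other graph has an induced path on three vertices. By adding an identity summand, it suffices to treat this path.

Write $\mathcal H=\ell^2$, and let $T_1,T_2$ be isometries with orthogonal ranges. The map

$$w\mapsto\sum_{i=1}^2[T_i^*,T_iw]=2w-\sum_{i=1}^2T_iwT_i^*$$

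is invertible on $B(\mathcal H)$. Let $Q_1,\dots,Q_4$ be the positive operators $2+\operatorname{Re}T_i$ and $2+\operatorname{Im}T_i$. Then every operator $y$ can be written as $\sum_{k\le4}[z_k,Q_k]$, with $z_k$ depending linearly and boundedly on $y$. If $y^*=-y$, each $z_k$ may be replaced by its real part. Put $Q_5=1$. It follows that the real linear map

$$x=(x_1,\dots,x_5)\mapsto\sum_{k=1}^5x_kQ_k,\qquad x_k=x_k^*,\tag{8}$$

has a bounded right inverse on $B(\mathcal H)$: the first four terms produce the skew-adjoint part, and $x_5$ corrects the selfadjoint part.

By a theorem of Magajna [20], every operator on $\mathcal H$ is a sum of three operators similar to nonnegative ones. Since $SPS^{-1}=(SPS^*)(SS^*)^{-1}$, we can write $-\sum_{k\le5}Q_k=\sum_{k=6}^8P_kQ_k$ with $P_k,Q_k\ge0$. Put $P_1=\dots=P_5=1$, so that $\sum_{k=1}^8P_kQ_k=0$.

For $0<\tau<1$ put $\lambda_k=\tau^k$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_8)$. For $\max_k\|x_k\|<1$, with $x_6=x_7=x_8=0$, define columns $a,b:\mathcal H\to\mathcal H^8$ and an operator on $\mathcal H^{16}$ by

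$$a_k=\lambda_k^{1/4}(P_k+x_k)^{1/2},\qquad b_k=\lambda_k^{1/4}Q_k^{1/2},\qquad X_\varepsilon=\begin{bmatrix}\Lambda&\varepsilon ab^*\\ \varepsilon ba^*&\Lambda\end{bmatrix}.$$

For small real $\varepsilon$ we have $X_\varepsilon>0$. The function $\Psi(x,\varepsilon)=\varepsilon^{-1}a^*(\ln X_\varepsilon)_{12}\,b$ extends smoothly to $\varepsilon=0$. The divided difference formula for the derivative of the logarithm gives

$$\Psi(x,0)=\sum_{j,k}\theta_{jk}(P_j+x_j)Q_k,\qquad\theta_{kk}=1,\quad\theta_{jk}=\sqrt{\lambda_j\lambda_k}\,\frac{\ln\lambda_j-\ln\lambda_k}{\lambda_j-\lambda_k}\quad(j\ne k).$$

As $\tau\to0$ we have $\theta_{jk}\to0$ for $j\ne k$, so this affine map of $x$ tends to (8). Fix $\tau$ so small that it has a zero with $\max_k\|x_k\|<1/2$ and that its linear part has a bounded right inverse. By the implicit function theorem, $\Psi(x,\varepsilon)=0$ for some nearby $x$ and some small $\varepsilon\ne0$.

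The entries $a_5,b_5$ are invertible, so $a$ and $b$ have closed ranges of infinite dimension and codimension. Decompose $\mathcal H^{16}=\mathcal H_1\oplus\mathcal H_2\oplus\mathcal H_3$, with $\mathcal H_1=\operatorname{ran}a\oplus0$ and $\mathcal H_3=0\oplus\operatorname{ran}b$. Each summand can be identified with $\ell^2$. The distinct positive matrices $X_\varepsilon$ and $X_{-\varepsilon}$ differ only in the positions $(1,3)$ and $(3,1)$. The logarithm of $X_\varepsilon$ vanishes there because $\Psi(x,\varepsilon)=0$. So does that of $X_{-\varepsilon}$, which is conjugate to $X_\varepsilon$ by $\operatorname{diag}(I,-I)$. ∎

**13 Remarks** (i) Theorem 2 (a) applies to commutative algebras, to the unitized compact operators and to the Toeplitz algebra. Theorem 2 (b) applies to $B(\ell^2)$, and also to II$_1$ factors, infinite dimensional UHF algebras and irrational rotation algebras. Thus a faithful trace, which allows one to define both entropies, does not ensure that a central or exponential completion exists in the algebra.

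(ii) The rates in Theorem 3 (b) are optimal up to the value of $\alpha$. For any graph, and any $K>0$ with that pattern, $\delta\|K\|\le\operatorname{tr}(KX)=\operatorname{tr}(KX_0)$. The two choices of $K$ in the proof of Theorem 3 (a) give $X_0\ge\delta/(ld)$ and $X_0\ge\exp(-l^2d/\delta)$, respectively.

(iii) In [2, Remarks 11] an exact positive solution is obtained by approximating $X_0$ and then projecting onto the affine space (1). Positivity is guaranteed once the error is below the least eigenvalue of $X_0$. By Theorem 3, this tolerance can be chosen independently of the block size, for every $\delta$, exactly when $G\in\mathcal W$.

(iv) We do not decide whether exponential completions exist for all $G\in\mathcal W$ over algebras that are not of type I. Nor do we decide the uniqueness of central completions in the cases where Theorem 1 shows that existence can fail.

**14 Example** For $G=K_{2,3}$ the matrix $Z$ of Lemma 11 can be written down. Here $V=[\,p_1\ \ p_2\ \ q_1\ \ q_2\ \ q_3\,]$ and $VV^*=2$. So $\Pi=V^*V/2$ is a nonzero projection with pattern $G$.

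The cosets $\langle v\rangle\gamma$ and $\langle u\rangle\gamma$ are the vertices and the edges of a trivalent tree, and the elements of $\Gamma$ are its incident vertex–edge pairs. Fix an end of the tree, and pair each vertex with the edge that leads towards this end. This gives a set $\Gamma_0\subset\Gamma$ that meets every coset of either kind exactly once. Define $\sigma_1,\sigma_2\in\ell^\infty(\Gamma)$ by

$$(\sigma_1,\sigma_2)=(-\tfrac32,\,2)\ \text{ on }\Gamma_0,\qquad(\sigma_1,\sigma_2)=(\tfrac32,\,-1)\ \text{ elsewhere},$$

and put

$$Z=\begin{bmatrix}0&\sigma_1&0&0&0\\ \sigma_1&0&0&0&0\\ 0&0&0&\sigma_2&\sigma_2\\ 0&0&\sigma_2&0&\sigma_2\\ 0&0&\sigma_2&\sigma_2&0\end{bmatrix}.$$

The function $\sigma_1$ has mean zero on each coset $\langle u\rangle\gamma$, and $\sigma_2$ has mean zero on each coset $\langle v\rangle\gamma$. Hence $\sum_ip_i\sigma_1p_i=\sum_iq_i\sigma_2q_i=0$, and

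$$VZV^*=\sigma_1+\sigma_2=\tfrac12.$$

Thus $\Pi Z\Pi=\Pi/4$, while $\|Z\|\le4$. For $\xi=y+z$ with $y=\Pi\xi$, we obtain

$$\langle(I-\Pi+\varepsilon Z)\xi,\xi\rangle\ge(1-4\varepsilon)\|z\|^2-8\varepsilon\|y\|\|z\|+\frac\varepsilon4\|y\|^2\ge(1-132\varepsilon)\|z\|^2+\frac\varepsilon8\|y\|^2.$$

Take $\varepsilon=1/200$. For every $t\ge0$, the matrix $(I+t\Pi)^{-1}+Z/200$ then has its spectrum in $[1/1600,\,51/50]$. It has the central completion $(I+t\Pi)^{-1}$, whose spectrum contains $1/(1+t)$.
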